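# A Long Horizon Replaces the Iteration Threshold in Time-Distributed Linear MPC under the Closed-Loop Paradigm

Claude

*Autonomous unpublished manuscript*

***Abstract*— Time-distributed Model Predictive Control (MPC) performs ℓ optimizer iterations per sample, and its stability is usually certified by requiring ℓ to be large. This paper shows that a long prediction horizon can replace that requirement. We consider linear MPC with polyhedral state and input constraints, LQR prestabilization (the Closed-Loop Paradigm), and a primal-dual gradient optimizer whose warm start is never shifted. For ℓ > 1, the scheme averages its iterates and applies a linear correction to the state seen by each iteration. With dual regularization ε ∈ (0,1], a horizon of order $\epsilon^{-1/2}\ln(2/\epsilon)$ gives global exponential stability for every ℓ ≥ 1 and all step sizes below a standard bound. Averaging and correction can be omitted if the primal step is a sufficiently small multiple of 1/ℓ. Without regularization, the cold-started corrected scheme converges from any given state $x_0$, feasible or not, once the horizon exceeds a bound nearly linear in $\ell\|x_0\|$. For a feasible $x_0$, one horizon serves every ℓ, and the constraint violation is O(ε + 1/ℓ). Throughout, all constraints are dualized and the input is applied without saturation. Examples show that neither the horizon condition nor the prestabilization can be removed.**

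***Index Terms*— Predictive control, Stability analysis, Primal-dual methods, Real-time optimization**

## I. Introduction

Model Predictive Control (MPC) computes each input from a constrained Optimal Control Problem (OCP). When the sampling period is too short to solve the OCP, one can perform a few iterations, apply the result, and resume from the same iterate at the next sample. This is Time-distributed Optimization (TDO) [2]. The optimizer then becomes a dynamic compensator, and one must ask how fast it has to be for the loop to be stable.

Most answers require a fast optimizer. Stability has been proved for sufficiently many iterations [2]–[4], sufficiently fast sampling [5], [6], and sufficiently fast optimizer flows [7]. The dissipativity analysis in [8] instead imposes a matrix inequality on the plant and a dual damping term. Guarantees for arbitrary iteration counts are available when a shifted plan is improved by a method that decreases the primal cost [9], [10]. Primal-dual methods do not have this descent property. A single-iteration scheme for input constraints is studied in [11], and few-iteration ADMM is analyzed in [12] in the region where its projections are inactive.

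Skibik and Nicotra [1] treat state and input constraints with a regularized primal-dual gradient method and give a small-gain condition on the iteration count ℓ. Their simulations show that long horizons harm the standard formulation and that the Closed-Loop Paradigm (CLP) [13] helps considerably. They leave decoupled step sizes and a fuller account of the CLP as open directions.

This paper shows that, under the CLP and with a long horizon, no lower bound on the speed of the optimizer is needed. We study scheme (8) below, with the step sizes of Assumption 3. It is the usual TDO loop when ℓ = 1, and it adds averaging and a state correction when ℓ > 1.

1. For regularization ε ∈ (0,1] and horizon $N\ge c\,\epsilon^{-1/2}\ln(2/\epsilon)$, the loop is globally exponentially stable for every ℓ. The constant $c$ is independent of ℓ and of the step sizes (Theorem 1). The uncorrected loop of [1] has the same property if its primal step is small enough (Corollary 1).
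2. For ε ≥ 0, the cold-started loop converges from any $x_0$ if $N\ge c\varrho\ln^2\varrho$, where $\varrho=O(1+\ell\|x_0\|)$ and $c$ now depends on the step sizes. The multipliers stay bounded even when the OCP has no solution (Theorem 2).
3. For a feasible $x_0$ and a cold start, the required horizon is independent of ℓ and ε. The constraint violation and the squared distance to the infinite-horizon optimum are both O(ε + 1/ℓ) (Theorem 3).

All constraints are dualized and the input is applied without saturation, so violations can occur. Remark 3 gives a condition for exact satisfaction.

The proofs compare the iterate with its own shifted past, rather than with the moving solution of the OCP. The plant cancels from this comparison, apart from one term at the end of the horizon. We then show that this term is exponentially small in the horizon.

Several ingredients have precedents. Long horizons stabilize exact MPC [14], and consistency between successive subproblems underlies the shrinking-horizon analysis in [15]. Exponential weights are a classical way to prove decay [16], [17]. Finite support of dual iterates for a fixed OCP appears in [18], and violation bounds for averaged iterates appear in [19].

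### A. Notation

Vector inequalities are entrywise, and $\Pi_+$ is the projection onto the nonnegative orthant. For a vector of $N$ blocks $y=(y_0,\dots,y_{N-1})$, we set $y_i=0$ for $i\ge N$ and define

$$Sy=(y_1,\dots,y_{N-1},0),\qquad \|y\|_\gamma^2=\sum_i e^{2\gamma i}\|y_i\|^2 .$$

The shift $S$ acts on a pair of such vectors componentwise. Superscripts on iterates count optimizer iterations.

## II. Problem Setting

Consider the constrained system

$$x_{k+1}=A_0x_k+B_0u_k+v_k,\qquad C_0x_k+D_0u_k\le h, \tag{1}$$

with stage cost $\frac12(x^TQx+u^TRu)$. The disturbance $v_k$ is zero except where it appears explicitly.

**Assumption 1.** *The smallest entry $h_{\min}$ of $h$ is positive.*

**Assumption 2.** *$(A_0,B_0)$ is stabilizable, $R\succ0$, $Q\succeq0$, and $(A_0,Q)$ is detectable.*

Let $P$ be the stabilizing solution of the Riccati equation, $K$ the LQR gain, and $\bar R=R+B_0^TPB_0$. The CLP, with a normalized input, is the substitution $u=-Kx+\bar R^{-1/2}w$. It gives

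$$x_{k+1}=Ax_k+Bw_k+v_k,\qquad Cx_k+Dw_k\le h, \tag{2}$$

where $A=A_0-B_0K$ is Schur, $B=B_0\bar R^{-1/2}$, $C=C_0-D_0K$, and $D=D_0\bar R^{-1/2}$. A plan $\omega=(\omega_0,\dots,\omega_{N-1})$ generates the prediction

$$\xi_0=x,\qquad \xi_{i+1}=A\xi_i+B\omega_i. \tag{3}$$

With terminal weight $P$, its cost is $\frac12x^TPx+\frac12\|\omega\|^2$. We impose no terminal set, so the OCP is

$$\min_\omega\ \tfrac12\|\omega\|^2\quad\text{s.t.}\quad E\omega+Fx\le d. \tag{4}$$

Here $d=(h,\dots,h)$, the blocks of $F$ are $CA^i$, and $E$ is block lower triangular Toeplitz with blocks $G_0=D$ and $G_i=CA^{i-1}B$. Let $\sigma>0$ be an upper bound on the $H_\infty$ norm of $(A,B,C,D)$. Then $\|E\|\le\sigma$ for every $N$.

The letter $c$ denotes positive constants that may change from line to line. They depend only on $(A,B,C,D,h,\sigma)$ and, in Sections IV-C and IV-D, on the step sizes. They never depend on $N$, ℓ, ε, or the initial condition.

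## III. Optimization Strategy

### A. Optimization Algorithm

As in [1], we use the regularized Lagrangian $\frac12\|\omega\|^2+\lambda^T(E\omega+Fx-d)-\frac\epsilon2\|\lambda\|^2$. For $z=(\omega,\lambda)$, one iteration $z^+=\mathcal T(z,x)$ is

$$\omega^+=\omega-\alpha(\omega+E^T\lambda), \tag{5a}$$

$$\lambda^+=\Pi_+\big(\lambda+\beta(E\omega^++Fx-d-\epsilon\lambda)\big). \tag{5b}$$

This is the Arrow–Hurwicz method [20] with decoupled steps. The *simultaneous* version used in [1] has $\omega$ in place of $\omega^+$ in (5b). It is covered by Corollary 1.

**Assumption 3.** *$\alpha\in(0,1]$, $\epsilon\in[0,1]$, and $0<\beta\le1/(\sigma^2+\epsilon)$.*

Assumptions 1–3 are in force through Section IV. Define

$$\tau=\frac1\alpha-1\ge0,\qquad \nu=\frac1\beta-\epsilon\ge\sigma^2,\qquad V(\omega,\lambda)=\tau\|\omega\|^2+\nu\|\lambda\|^2 .$$

The next lemma is the standard energy estimate for such iterations, in a form that we can reuse.

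**Lemma 1.** *Suppose that $\|M\|\le\sigma$ and*

$$\tau(a^+-a)+a^++M^Tb=0,\qquad \langle b^+,\ \nu(b^+-b)+\epsilon b^+-Ma^+\rangle\le q. \tag{6}$$

*Then*

$$V(a^+,b^+)-V(a,b)\le-\|a^+\|^2-2\epsilon\|b^+\|^2+2q. \tag{7}$$

*Proof:* Take the inner product of the equation with $2a^+$ and add twice the inequality. After discarding $\tau\|a^+-a\|^2\ge0$, this gives

$$V(a^+,b^+)-V(a,b)+2\|a^+\|^2+2\epsilon\|b^+\|^2+\nu\|b^+-b\|^2\le2q+2\langle b^+-b,Ma^+\rangle .$$

Since $\nu\ge\sigma^2$, the last term is at most $\nu\|b^+-b\|^2+\|a^+\|^2$. ∎

**Remark 1.** We do not use the contraction factor in [1, Thm. 1]. That formula is valid for gradient maps, whereas the primal-dual map has a skew-symmetric part. With scalar data $H=E=\epsilon=1$ in the notation of [1] and step $2/(1+\sqrt2)$, the unprojected iteration matrix has norm about 0.85, while the formula gives 0.17.

### B. Plant-Optimizer Dynamics

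Number the iterations consecutively as $t=k\ell+j$, where $k$ is the sample and $0\le j<\ell$. The controller is

$$z^t=\mathcal T(z^{t-1},\,x_k+e^t), \tag{8a}$$

$$w_k=\frac1\ell\sum_{j=0}^{\ell-1}\omega_0^{k\ell+j}, \tag{8b}$$

$$e^{t+\ell}=Ae^t+B(\omega_0^t-w_k). \tag{8c}$$

Thus the $j$-th iteration of each sample sees the state that would have occurred had the $j$-th iterate always been applied. The correction requires one model step per iteration and storage for ℓ state vectors.

The state of the loop (2), (8) is $s_k=(x_k,z^{k\ell-1},e^{k\ell},\dots,e^{k\ell+\ell-1})$. We restrict it to the invariant subspace $\sum_je^{k\ell+j}=0$. A *cold start* means $z^{-1}=0$ and $e^0=\dots=e^{\ell-1}=0$.

For ℓ = 1 the correction vanishes identically, and (8) coincides with the uncorrected TDO loop

$$z_k=\mathcal T^\ell(z_{k-1},x_k),\qquad w_k=\text{first primal block of }z_k . \tag{9}$$

Neither (8) nor (9) shifts the warm start.

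Set $\chi^t=x_k+e^t$, so that $x_k$ is the average of $\chi^t$ over sample $k$. Writing the projection as a complementarity condition gives, for $t\ge0$,

$$\tau(\omega^t-\omega^{t-1})+\omega^t+E^T\lambda^{t-1}=0, \tag{10a}$$

$$0\le\lambda^t\ \perp\ r^t:=\nu(\lambda^t-\lambda^{t-1})+\epsilon\lambda^t-E\omega^t-F\chi^t-g^t+d\ge0, \tag{10b}$$

$$\chi^{t+\ell}=A\chi^t+B\omega_0^t+v_k . \tag{10c}$$

The error $g^t$ is zero for (8). It is included so that we can also treat (9). We write $\xi_i^t$ for the prediction (3) generated by $\chi^t$ and $\omega^t$.

## IV. Stability Analysis of the Coupled System

### A. Properties of the Running Estimate

For $t\ge-1$, define the *shift defect*

$$\Delta^t=(\eta^t,\delta^t)=z^{t+\ell}-Sz^t .$$

For $t=k\ell+j$ and $0\le L\le k$, telescoping gives

$$z^t=S^Lz^{t-L\ell}+\sum_{i=0}^{L-1}S^i\Delta^{t-(i+1)\ell}. \tag{11}$$

The following lemma is the central observation. The plant state drives the defect only through the terminal prediction.

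**Lemma 2.** *Every solution of (10) satisfies, for $t\ge0$,*

$$\begin{aligned}V(\Delta^t)-V(\Delta^{t-1})\le{}&-\|\eta^t\|^2-2\epsilon\|\delta^t\|^2+2\langle\delta^t_{N-1},\,C\xi_N^t-h\rangle\\&+2\langle\delta^t,\ Fv_k+g^{t+\ell}-Sg^t\rangle,\end{aligned} \tag{12}$$

*and $\delta^t_{N-1}=\lambda^{t+\ell}_{N-1}\ge0$.*

*Proof:* Since $(E^T\lambda)_i=\sum_{m\ge0}G_m^T\lambda_{i+m}$, we have $SE^T=E^TS$. Subtracting the shift of (10a) at $t$ from (10a) at $t+\ell$ gives

$$\tau(\eta^t-\eta^{t-1})+\eta^t+E^T\delta^{t-1}=0 .$$

Let $\iota(y)=(0,\dots,0,y)$. The plan $S\omega^t$, started from $\xi_1^t$, visits $\xi_1^t,\dots,\xi_N^t$. Hence

$$S(E\omega^t+F\chi^t-d)=ES\omega^t+F\xi_1^t-d-\iota(C\xi_N^t-h).$$

By (10c), $\chi^{t+\ell}=\xi_1^t+v_k$. Therefore

$$\begin{aligned}r^{t+\ell}-Sr^t={}&\nu(\delta^t-\delta^{t-1})+\epsilon\delta^t-E\eta^t\\&-\iota(C\xi_N^t-h)-Fv_k-g^{t+\ell}+Sg^t .\end{aligned}$$

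Both $(\lambda^{t+\ell},r^{t+\ell})$ and $(S\lambda^t,Sr^t)$ are complementary pairs of nonnegative vectors. Thus $\langle\delta^t,r^{t+\ell}-Sr^t\rangle\le0$, and Lemma 1 with $M=E$ gives (12). The last claim holds because $(S\lambda^t)_{N-1}=0$. ∎

Next we show that the iterates decay along the horizon, whether or not they are close to optimal. When the multipliers are bounded, the positive vector $d$ does the work of the regularization. Let $V_\gamma$ denote $V$ with $\|\cdot\|_\gamma$ in place of $\|\cdot\|$.

**Lemma 3.** *There is a constant $c_0\in(0,1]$ with the following property. Let $\mu\in(0,1]$ and $\gamma=c_0\sqrt\mu$, and consider a solution of (10). If $\mu\le\epsilon$ or $\mu\lambda^t\le d$, then*

$$V_\gamma(z^t)-V_\gamma(z^{t-1})\le-\tfrac12\|\omega^t\|_\gamma^2-\mu\|\lambda^t\|_\gamma^2+\frac c\mu\big(\|\chi^t\|^2+\|g^t\|_\gamma^2\big). \tag{13}$$

*Moreover, $\|E^T\lambda\|_\gamma\le\sigma\|\lambda\|_\gamma$ and $\|E\omega+Fx\|_\gamma\le c(\|\omega\|_\gamma+\|x\|)$ for all $\lambda,\omega,x$, and*

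$$\|\xi_i^t\|\le c\,e^{-\gamma i}\big(\|\chi^t\|+\|\omega^t\|_\gamma\big),\qquad 0\le i\le N. \tag{14}$$

*Proof:* Choose $\gamma_0\in(0,1]$ so that $e^{2\gamma_0}A$ is Schur. For $\gamma\le\gamma_0$, let $W$ multiply block $i$ by $e^{\gamma i}$. The matrices $E_+=WEW^{-1}$ and $E_-=W^{-1}EW$ are Toeplitz with blocks $e^{\pm\gamma m}G_m$.

The transfer function of $E_-$ is that of $E$ evaluated on a circle of radius $e^\gamma$. The maximum principle therefore gives $\|E_-\|\le\sigma$. Also, for some constant $c_1>0$,

$$\|E_+-E_-\|\le\sum_m2\sinh(\gamma m)\|G_m\|\le c_1\gamma,\qquad \|WF\|\le c_1 .$$

Since $WE^T=E_-^TW$ and $WE=E_+W$, the two norm bounds follow. Inequality (14) follows from (3) and $\sum_me^{\gamma_0m}\|A^m\|<\infty$.

Complementarity holds entrywise, so $\langle W\lambda^t,Wr^t\rangle=0$. Thus $Wz^{t-1}$ and $Wz^t$ satisfy (6) with $M=E_-$ and

$$q=\big\langle W\lambda^t,\ (E_+-E_-)W\omega^t+WF\chi^t+Wg^t-Wd\big\rangle .$$

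Either hypothesis on μ implies $\epsilon\|\lambda^t\|_\gamma^2+\langle W\lambda^t,Wd\rangle\ge\mu\|\lambda^t\|_\gamma^2$. By Lemma 1, the left side of (13) is therefore at most

$$-\|\omega^t\|_\gamma^2-2\mu\|\lambda^t\|_\gamma^2+2c_1\gamma\|\lambda^t\|_\gamma\|\omega^t\|_\gamma+2\|\lambda^t\|_\gamma\big(c_1\|\chi^t\|+\|g^t\|_\gamma\big).$$

Take $c_0=\min\{\gamma_0,1/(2c_1)\}$. The third term is at most $\frac12\|\omega^t\|_\gamma^2+\frac\mu2\|\lambda^t\|_\gamma^2$. The fourth is at most $\frac\mu2\|\lambda^t\|_\gamma^2+\frac2\mu(c_1\|\chi^t\|+\|g^t\|_\gamma)^2$. ∎

### B. Global Stability with Regularization

Let ε > 0 and $\gamma=c_0\sqrt\epsilon$. For a solution of (10) and $T\ge\ell-1$, define

$$X=\sum_{t=0}^T\|\chi^t\|^2,\qquad Z=\sum_{t=0}^T\big(\|\omega^t\|_\gamma^2+\epsilon\|\lambda^t\|_\gamma^2\big),\qquad U=\sum_{t=0}^T\big(\|v_{\lfloor t/\ell\rfloor}\|^2+\|g^t\|_\gamma^2\big).$$

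The contribution of the first sample is collected in

$$I=V_\gamma(z^{-1})+V(\Delta^{-1})+\sum_{t=0}^{\ell-1}\big(\|\chi^t\|^2+\|\omega^t\|^2\big).$$

Lemmas 2 and 3 form a feedback loop whose gain is controlled by the horizon and does not involve ℓ.

**Lemma 4.** *There is a constant $c_2$ such that, if*

$$N\ge N_\epsilon:=\big\lceil c_2\,\epsilon^{-1/2}\ln(2/\epsilon)\big\rceil,$$

*then $X+Z\le\Gamma(I+U)$ for every $T\ge\ell-1$. The number Γ depends only on ε and $(A,B,C,D,h,\sigma)$.*

*Proof:* Summing (13) with $\mu=\epsilon$ gives

$$Z\le c\,\epsilon^{-1}(I+U+X). \tag{15}$$

Let $Y=\sum_{t=0}^{T-\ell}\|\eta^t\|^2$. In (12), discard $-2\langle\delta^t_{N-1},h\rangle\le0$ and absorb the remaining factors $\delta^t$ into $-2\epsilon\|\delta^t\|^2$ by Young's inequality. Summing and using (14) gives

$$Y\le c\,\epsilon^{-1}\big(I+U+e^{-2\gamma N}(X+Z)\big). \tag{16}$$

Let $L=N_\epsilon$. For $t=k\ell+j$ and $m=\min\{k,L\}$, the first primal block of (11) is

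$$\omega_0^t=\omega_m^{t-m\ell}+\sum_{i=0}^{m-1}\eta_i^{t-(i+1)\ell}. \tag{17}$$

Each block $\eta_i^s$ occurs in (17) for at most one $t$. The first term on the right is $\omega_k^j$ if $k<L$. Otherwise its norm is at most $e^{-\gamma L}\|\omega^{t-L\ell}\|_\gamma$. By the Cauchy–Schwarz inequality,

$$\sum_{t=0}^T\|\omega_0^t\|^2\le2I+2e^{-2\gamma L}Z+2LY .$$

For each fixed $j$, (10c) is a stable linear system. Hence

$$X\le c\big(I+U+e^{-2\gamma L}Z+LY\big).$$

Substituting (15) and (16), and using $L\le N$, we obtain

$$X\le cL\epsilon^{-2}(I+U)+cL\epsilon^{-2}e^{-2\gamma L}X .$$

Now $L\le(1+2c_2)\epsilon^{-3/2}$ and $e^{-2\gamma L}\le(\epsilon/2)^{2c_0c_2}$. For large $c_2$, the coefficient of $X$ is thus at most 1/2 for all ε ∈ (0,1]. This bounds $X$, and (15) then bounds $Z$. ∎

**Theorem 1.** *Let Assumptions 1–3 hold with ε > 0, and let $N\ge N_\epsilon$. For every ℓ ≥ 1, the origin of (2), (8) is globally exponentially stable, and the loop is input-to-state stable with respect to $v$. If $s_0=0$, then*

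$$\sum_k\|x_k\|^2\le\Gamma\sum_k\|v_k\|^2 .$$

*Neither $N_\epsilon$ nor Γ depends on ℓ, α, or β, and Γ does not depend on $N$.*

*Proof:* In this proof, $c'$ may depend on all design parameters. The iterates of the first sample are globally Lipschitz functions of $s_0$ that vanish at zero. Hence $I\le c'\|s_0\|^2$.

For $v=0$, Lemma 4 gives $\mathcal V(s_0):=\sum_k\|s_k\|^2\le c'\|s_0\|^2$, because $x_k$ is the average of the $\chi^t$ and $e^t=\chi^t-x_k$. Therefore

$$\|s_1\|^2\le\mathcal V(s_1)=\mathcal V(s_0)-\|s_0\|^2\le(1-1/c')\,\mathcal V(s_0).$$

Iterating proves global exponential stability.

Choose $k_0$ so that the undisturbed loop at least halves $\|s\|$ in $k_0$ samples. Global Lipschitz continuity gives $\|s_{k+k_0}\|\le\frac12\|s_k\|+c'\max_{0\le i<k_0}\|v_{k+i}\|$, which implies input-to-state stability.

Finally, $s_0=0$ gives $I=0$. The gain bound then follows from Lemma 4 and $\ell\|x_k\|^2\le\sum_j\|\chi^{k\ell+j}\|^2$. ∎

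Since Γ does not deteriorate as the steps shrink, the uncorrected loop can be treated as a perturbation.

**Corollary 1.** *Let Assumptions 1–3 hold with ε > 0, and let $N\ge N_\epsilon$. There is $a_\epsilon>0$, independent of $N$, ℓ, and β, such that the origin of (2), (9) is globally exponentially stable whenever $\alpha\le a_\epsilon/\ell$. This holds for iteration (5) and for its simultaneous version.*

*Proof:* Number the iterates of (9) by $t$. Set $\chi^t=x_0$ for $0\le t<\ell$, define the later $\chi^t$ by (10c), and put $e^t=\chi^t-x_k$. Then

$$e^{t+\ell}=Ae^t+B\big(\omega_0^t-\omega_0^{k\ell+\ell-1}\big).$$

The iterates satisfy (10) with $g^t=-Fe^t$. In the simultaneous version, $g^t=-Fe^t+E(\omega^{t-1}-\omega^t)$.

Let $T$ be the last index of a sample, and set $J=\sum_{t=0}^T\|\omega^t-\omega^{t-1}\|_\gamma^2$. By (5a) and Lemma 3,

$$J\le c\,\alpha^2\big(\|z^{-1}\|_\gamma^2+Z/\epsilon\big).$$

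Stability of $A$ and the Cauchy–Schwarz inequality give $\sum_{t\le T}\|e^t\|^2\le c\ell^2J$, and hence $U\le c\ell^2J$. Lemma 4 now yields

$$X+Z\le\Gamma I+c\,\Gamma(\alpha\ell)^2\big(\|z^{-1}\|_\gamma^2+Z/\epsilon\big).$$

Choose $a_\epsilon$ so that $c\,\Gamma a_\epsilon^2/\epsilon\le1/2$. Then $X$, $Z$, and $\sum_t\|e^t\|^2$ are bounded by a multiple of $\|(x_0,z^{-1})\|^2$, uniformly in $T$. Since $x_k=\chi^t-e^t$, the argument of Theorem 1 applies. ∎

**Remark 2.** These results allow steps so small that the optimizer makes arbitrarily little progress in one sample. A small-gain condition based on the optimizer's contraction per sample cannot cover that regime.

### C. Convergence without Regularization

When ε = 0 and (4) is infeasible, there is no saddle point for the optimizer to track. The defect nevertheless remains controlled. A bounded defect bounds the multipliers, bounded multipliers activate Lemma 3, and Lemma 3 keeps the terminal term in (12) nonpositive. The proof below closes this circle by induction.

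From here on, constants may depend on α and β. They remain independent of ε because $\sigma^2\le\nu\le1/\beta$.

**Theorem 2.** *Let Assumptions 1–3 hold, with ε = 0 permitted, and let ℓ ≥ 1. The origin of (2), (8) is locally exponentially stable. Moreover, there is a constant $c_3$ with the following property. Consider a cold start from any $x_0$, and suppose that*

$$\varrho\ge\max\{2,\|x_0\|,\|\lambda^0\|,\dots,\|\lambda^{\ell-1}\|\},\qquad N\ge L:=\lceil c_3\,\varrho\ln^2\varrho\rceil .$$

*Then:*

1. *$z_i^t=0$ for all $i\ge L$ and all $t$;*
2. *$\|\lambda^t\|\le L\varrho/\sqrt\alpha$ for all $t$, and $\sum_{t\ge0}\|\eta^t\|^2\le\nu\varrho^2/\alpha$;*
3. *$\lambda^t=0$ after finitely many iterations, and $s_k\to0$ exponentially.*

*The choice $\varrho=2+c\,\ell\|x_0\|$ is always admissible.*

*Proof:* Near the origin the argument of $\Pi_+$ is negative, so the multipliers vanish after one iteration. Then $\omega^t=(1-\alpha)\omega^{t-1}$, and this sequence drives the stable system (10c). This proves local exponential stability.

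For the last statement, apply Lemma 1 to the iterates of the first sample, with $q=\langle\lambda^t,Fx_0-d\rangle\le c\|x_0\|V(z^t)^{1/2}$. It gives $V(z^t)^{1/2}\le V(z^{t-1})^{1/2}+c\|x_0\|$. Hence $\|\lambda^t\|\le c\,\ell\|x_0\|$ for $t<\ell$.

After a cold start, $\omega^t$ is a convex combination of the vectors $-E^T\lambda^s$ with $-1\le s<t$. Consequently,

$$\|\omega^t\|\le\sigma\max_{s<t}\|\lambda^s\|,\qquad \|\omega^t\|_\gamma\le\sigma\max_{s<t}\|\lambda^s\|_\gamma, \tag{18}$$

for every γ allowed in Lemma 3. In particular,

$$V(\Delta^{-1})=V(z^{\ell-1})\le(\tau\sigma^2+\nu)\varrho^2\le\nu\varrho^2/\alpha .$$

We prove by induction on $t$ that

$$\lambda_i^t=0\ \text{ for } i\ge L,\qquad C\xi_N^t\le h. \tag{19}$$

Fix $T\ge0$ and assume (19) for $0\le t<T$. Since $E^T$ is block upper triangular, $\omega_i^t=0$ for $i\ge L$ and $t\le T$.

*Bound on the iterates.* For $0\le t\le T-\ell$, the terminal term in (12) is nonpositive. Thus $V(\Delta^t)\le V(\Delta^{-1})$ and $\|\delta^t\|\le\varrho/\sqrt\alpha$.

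For $t=k\ell+j\le T$, apply (11) with depth $\min\{k,L\}$. If $k\ge L$, the leading dual term vanishes by (19). If $k<L$, it equals $S^k\lambda^j$ and has norm at most $\varrho$. In both cases,

$$\|\lambda^t\|\le L\varrho/\sqrt\alpha,\qquad t\le T. \tag{20}$$

By (18) and (10c), also $\|\chi^t\|\le cL\varrho$ for $t\le T$.

*Decay along the horizon.* Set $\mu=\min\{1,\sqrt\alpha\,h_{\min}\}/(L\varrho)$ and $\gamma=c_0\sqrt\mu$. By (20), $\mu\lambda^t\le d$, so (13) holds for $t\le T$. Since $\frac12\|\omega\|_\gamma^2+\mu\|\lambda\|_\gamma^2\ge(\mu/c)V_\gamma(z)$, it gives

$$(1+\mu/c)\,V_\gamma(z^t)\le V_\gamma(z^{t-1})+c(L\varrho)^3 .$$

Starting from $V_\gamma(z^{-1})=0$, we obtain $V_\gamma(z^t)\le c(L\varrho)^4$ for $t\le T$. By (18), $\|\omega^T\|_\gamma\le c(L\varrho)^2$. Then (14) gives

$$\|\xi_i^T\|\le c(L\varrho)^2\exp\!\big(-\sqrt{L/\varrho}\,/c\big),\qquad L\le i\le N .$$

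*Closing the induction.* None of these constants depends on $c_3$ or $T$. Since $\ln^2\varrho\le\varrho$, the right side is at most

$$c\,(1+c_3)^2\,\varrho^{\,6-\sqrt{c_3}/c}.$$

This tends to zero as $c_3\to\infty$, uniformly in $\varrho\ge2$. Fix $c_3$ large enough that $C\xi_i^T\le h$ for $L\le i\le N$. For $L\le i<N$ we have $\omega_i^T=0$ and $\lambda_i^{T-1}=0$, so

$$\lambda_i^T=\Pi_+\big(\beta(C\xi_i^T-h)\big)=0 .$$

Thus (19) holds at $T$, and hence for all $t$. Statement 1 follows, and statement 2 follows from (20) and by summing (12).

Finally, for $t\ge L\ell$, (11) gives $\omega^t=\sum_{i<L}S^i\eta^{t-(i+1)\ell}$, which tends to zero. Hence $\chi^t\to0$, and eventually $E\omega^t+F\chi^t\le d/2$. From then on, each entry of $\lambda^t$ is either set to zero or decreases by at least $\beta h_{\min}/2$ in every iteration. The multipliers therefore vanish in finite time, after which the loop is linear and exponentially stable. ∎

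### D. Constraint Satisfaction and Optimality

It remains to determine what additional iterations achieve. Let $\mathcal X_\infty$ be the set of states from which some square-summable sequence $w$ satisfies the constraints in (2) for all time. For $x_0\in\mathcal X_\infty$, let $\omega^*$ be the sequence of least norm. It is the infinite-horizon constrained LQR solution.

**Theorem 3.** *Let Assumptions 1–3 hold, fix α and β, and let $x_0\in\mathcal X_\infty$. There exist $N_0$ and $M_0$, which depend on $x_0$ but not on ℓ or ε, with the following property. For all $N\ge N_0$ and ℓ ≥ 1, the cold-started loop (2), (8) converges to the origin and satisfies*

$$C_0x_k+D_0u_k\le h+M_0\Big(\epsilon+\frac1\ell\Big)\mathbf 1\quad\text{for all }k\ge0, \tag{21}$$

$$\sum_{k\ge0}\|w_k-\omega_k^*\|^2\le M_0\Big(\epsilon+\frac1\ell\Big). \tag{22}$$

*Proof:* We first recall the finite-horizon reduction of [21]. The optimal trajectory tends to zero, so its constraints hold with a uniform margin from some stage $N_*$ onward. Small square-summable perturbations preserve that margin. By convexity, $\omega^*$ remains optimal when these constraints are deleted. It therefore solves a finite quadratic program, vanishes from stage $N_*$ onward, and has a multiplier $\lambda^*$. Padded with zeros, $z^*=(\omega^*,\lambda^*)$ is a KKT pair of (4) at $x_0$ for every $N\ge N_*$.

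During the first sample, complementarity shows that $z^t-z^*$ satisfies (6) with $q=-\epsilon\langle\lambda^t-\lambda^*,\lambda^*\rangle$. Thus

$$\begin{aligned}V(z^t-z^*)-V(z^{t-1}-z^*)\le{}&-\|\omega^t-\omega^*\|^2\\&-2\epsilon\|\lambda^t-\lambda^*\|\big(\|\lambda^t-\lambda^*\|-\|\lambda^*\|\big).\end{aligned} \tag{23}$$

For ε > 0, let $z_\epsilon$ be the saddle point of the regularized Lagrangian at $x_0$. It is a fixed point of $\mathcal T(\cdot,x_0)$. Applying (23) to this constant sequence gives

$$\|\lambda_\epsilon\|\le2\|\lambda^*\|. \tag{24}$$

For ε = 0, put $z_\epsilon=z^*$. In both cases, Lemma 1 with $q=0$ gives $V(z^t-z_\epsilon)\le V(z_\epsilon)\le c\|\lambda^*\|^2$ for $t<\ell$. Theorem 2 therefore applies with $\varrho=\max\{2,\|x_0\|,c\|\lambda^*\|\}$, which is independent of $N$, ℓ, and ε. Take $N_0=\max\{N_*,L\}$.

Average the first block of $r^t\ge0$ over sample $k$. The dual increments telescope, leaving

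$$Cx_k+Dw_k-h\le\frac\nu\ell\big(\lambda_0^{k\ell+\ell-1}-\lambda_0^{k\ell-1}\big)+\frac\epsilon\ell\sum_j\lambda_0^{k\ell+j}.$$

Together with (20), this proves (21).

The last term of (23) is at most $\frac\epsilon2\|\lambda^*\|^2$. Summing over the first sample gives

$$\frac1\ell\sum_j\|\omega^j-\omega^*\|^2\le\frac{V(z^*)}\ell+\frac\epsilon2\|\lambda^*\|^2 .$$

Now use (17) with the $L$ of Theorem 2. Its leading term equals $\omega_k^j$ for every $k$, since both vanish when $k\ge L$. Hence

$$\frac1\ell\sum_{k,j}\|\omega_0^{k\ell+j}-\omega_k^j\|^2\le\frac L\ell\sum_{t\ge0}\|\eta^t\|^2\le\frac{L\nu\varrho^2}{\alpha\ell}.$$

The last two bounds and Jensen's inequality prove (22). ∎

**Remark 3.** Let $x_0\in(1-\theta)\mathcal X_\infty$ with $\theta\in(0,1)$, and run the controller with $(1-\theta)h$ in place of $h$. Theorem 3 applies to the tightened problem. Once $N\ge N_0$ and $M_0(\epsilon+1/\ell)\le\theta h_{\min}$, the original constraints hold exactly for all time. Actuator limits included in (1) are then never exceeded.

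## V. Analytical Examples

### A. Influence of the Prediction Horizon

The stability of $A$ does not by itself make the coupled system globally stable. Consider $x^+=2x+u$ with $Q=R=1$ and the constraint $-u\le1$. Here $P=2+\sqrt5$ and $0<A<1$.

From any $x\ge1$, the plan $u_i\equiv-1$ gives $\xi_i=1+2^i(x-1)$. The derivative of the cost with respect to $u_i$ is

$$\lambda_i^*=-1+\sum_{s=i+1}^{N-1}2^{s-i-1}\xi_s+2^{N-i-1}P\xi_N>0 .$$

This plan is therefore optimal, with multiplier $\lambda^*$.

For ε = 0, the state $x=1$ and its KKT pair form a nonzero equilibrium of the coupled system, for every $N$ and ℓ. Thus Theorem 1 cannot extend to ε = 0.

For ε > 0, take $x=2$, where $\|\lambda^*\|\le c\,4^N$. By (24), whose proof applies to any KKT pair, the regularized solution has $u_0\ge-1-c\,\epsilon4^N$. If $c\,\epsilon4^N<1$, exact regularized MPC gives $x^+>x$ at $x=2$. For small $x>0$, it gives $x^+=Ax<x$. The saddle point is continuous in $x$, so there is a fixed point in between. Together with its saddle point, it is an equilibrium of the coupled system for every ℓ.

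Global stability for this plant therefore requires $N\ge\log_4(1/\epsilon)-c$.

### B. Influence of the Closed-Loop Paradigm

Take $A_0=\mathrm{diag}(4,2)$ and $B_0=Q=R=I_2$. Apply the uncorrected TDO loop to the standard condensed cost $\frac12\mathbf u^TH\mathbf u+\mathbf u^TGx$, without prestabilization. Near the origin the multipliers vanish and the iteration is gradient descent. Its convergence requires $\alpha\|H\|\le2$.

The two channels decouple. The first gives $\|H\|\ge16^{N-1}$, while the block of $G$ for the second has norm at most $c\,4^N$. The gradient iteration matrix is nonexpansive, so the second channel satisfies

$$\|\mathbf u_k\|\le\|\mathbf u_{k-1}\|+c\,\ell\,4^{-N}|x_k|,\qquad |x_{k+1}|\ge2|x_k|-\|\mathbf u_k\| .$$

Suppose that $c\,\ell\,4^{-N}\le1/6$. If $\|\mathbf u_{k-1}\|\le|x_k|/3$, then $\|\mathbf u_k\|\le|x_k|/2$. It follows that $|x_{k+1}|\ge\frac32|x_k|$ and $\|\mathbf u_k\|\le|x_{k+1}|/3$. By induction, the origin is unstable.

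The standard formulation thus needs at least a constant multiple of $4^N$ iterations per sample, even for local stability. Under the CLP with ε > 0, one iteration gives global stability for every $N\ge N_\epsilon$.

## VI. Conclusion

Under the Closed-Loop Paradigm, the iterates of a primal-dual optimizer approach their own shifted past, although the algorithm never shifts them. For scheme (8) with unsaturated inputs, this replaces the usual threshold on the iteration count with a threshold on the horizon. Regularization makes stability global. Without it, a cold start still converges from any given state when the horizon is long enough. From feasible states, additional iterations reduce the constraint violation to O(ε + 1/ℓ).

Two questions remain open. The results do not cover the uncorrected loop (9) with ℓ > 1 when the primal step is large or ε = 0. There is also a gap between the sufficient horizon, of order $\epsilon^{-1/2}\ln(2/\epsilon)$, and the logarithmic lower bound of Section V-A.
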